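# Momentum Shape Determines What SignSGD Learns in a Softmax Head

Claude

*Autonomous unpublished manuscript*

## Abstract

SignSGD inflates the bias of a classification head when there are many classes, and momentum has been proposed as the remedy. We ask what the head learns once momentum is used, and answer this for the softmax bias model with general momentum weights. The predictions converge almost surely, but to quantiles of Bernoulli convolutions instead of the class frequencies. On Zipf data with many classes, the head learns the momentum weights themselves: the $k$-th most frequent class receives the weight that momentum assigns to the $k$-th most recent sample. With $C$ classes and a momentum memory of $M$ samples, standard exponential momentum has worst-case excess cross-entropy $\Theta(C/M)$, and we determine its order on every power law. For $M\le C$, the best momentum with the same memory has worst-case excess loss $\log(C/M)\pm O(\log\log C)$, which a mixture of two exponential averages attains. Finally, exponential momentum gives a loss polynomial in $C$ on power-law data for any network whose logits, apart from the bias, stay uniformly bounded.

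## 1 Introduction

Sign-based optimizers such as SignSGD (Bernstein et al., 2018) and Lion (Chen et al., 2023) serve both as training methods and as tractable models of Adam. Their advantage over gradient descent is well documented for heavy-tailed labels (Kunstner et al., 2024; Kunstner and Bach, 2025).

A large number of classes also causes them a specific problem. Tomihari and Sato (2026, Proposition E.1) computed the update of a linear head under sample-wise SignSGD. They found that the bias moves at a speed that ignores the predictions and increases with the number of classes. They argued that momentum removes the problem by approximating the full-batch gradient, and their experiments with up to 102 classes support this view.

However, momentum effectively averages a limited number of samples. For a class that is absent from this window, the sign of the update is decided by very old gradients with very small weights. It is unclear what the head then learns, and whether the way momentum forgets matters.

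We determine the limit of training and its loss. The shape of the momentum weights turns out to change the worst-case loss exponentially, even at a fixed average age of the gradients. Table 1 locates the results, which are as follows.

- We identify the almost sure limit of the predictions and the exact drift of the bias (Theorem 4.4). On Zipf data, the limit approaches the sequence of momentum weights (Theorem 4.7).
- We prove matching upper and lower bounds on the limiting loss of exponential momentum, in the worst case and on every power law (Theorem 4.8).
- We find the optimal momentum shape for a given memory, up to an additive $O(\log\log C)$ in the loss (Theorem 4.9).
- We extend the polynomial lower bound from the bias model to arbitrarily trained networks with bounded logits (Theorem 4.10).

**Table 1:** Analyses of sign-based training of a softmax head.

| Result | Sampling noise | Momentum | Quantity analyzed |
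|---|---|---|---|
| Tomihari and Sato (2026, Prop. E.1) | Sample-wise | – | One-epoch update |
| Kar (2026, Thm. 3) | Mini-batch | – | Drift of the logits |
| Benhaim et al. (2026, Sec. 4) | – | – | Dynamics and scaling law |
| **This work** | Mini-batch | General weights | Exact limit, loss, optimal weights |

## 2 Related work

**Sign descent under class imbalance.** Kunstner and Bach (2025), Yadav et al. (2025), and Benhaim et al. (2026) analyze deterministic sign descent on unigram or bigram models with heavy-tailed frequencies. Closest to our setting, Kar (2026) shows that adaptive optimizers underestimate rare tokens. For mini-batch sign descent without momentum, Theorem 3 of that paper proves that the logits of rare tokens decrease linearly. As noted there, part of the decrease is a common shift, so the theorem does not determine the predictions. We determine them with momentum, and quantify the resulting loss.

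**Bias of sign-based methods.** The relation between sign updates and quantiles goes back to Robbins and Monro (1951), and Chen et al. (2020) relate SignSGD to medians of gradients. Rare large gradients underlie the counterexamples of Reddi et al. (2018) and Karimireddy et al. (2019). Li et al. (2026) study how mini-batches affect the implicit bias of steepest descent. The convergence guarantees of Bernstein et al. (2018) and Sun et al. (2023) increase the batch size or the momentum as training gets longer. We keep both fixed.

**Momentum with several time scales.** Mixtures of exponential averages were proposed by Lucas et al. (2019) and, for Adam, by Pagliardini et al. (2025). The mixture in Theorem 4.9 is of this known type. The guarantee and its optimality are our contribution.

## 3 Preliminaries

### 3.1 Notation and setup

Logarithms are natural, and $\sigma$ is the softmax. We write $\asymp_\alpha$ for equality up to positive factors that depend only on $\alpha$.

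There are $C\ge2$ classes with frequencies $\pi_1\ge\dots\ge\pi_C>0$. Each step draws a fresh batch of $n$ independent samples. This includes sampling a finite training set with replacement. The vector $Y_t$ contains the label frequencies of batch $t$.

The logits at step $t$ are $r_t(x)+b_t$, where $b_t\in\mathbb R^C$ is the head bias and $r_t$ is the rest of the network. We put $p_t=\sigma(b_t)$. The mini-batch gradient of the cross-entropy with respect to the bias is $\hat p_t-Y_t$, where $\hat p_t$ is the batch average of $\sigma(r_t(x)+b_t)$.

Until Section 4.6 we study the *bias model* $r_t=0$, also called the softmax unigram model. In this model $\hat p_t=p_t$, and the excess loss is $\mathrm{KL}(\pi\,\|\,p_t)$.

### 3.2 Optimization algorithms

SignSGD with momentum weights $a=(a_j)_{j\ge0}$ is
$$
m_t=\sum_{j=0}^t a_j(\hat p_{t-j}-Y_{t-j}),\qquad b_{t+1}=b_t-\eta_t\operatorname{sign}(m_t).
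$$
We define its *memory* as
$$
M=n\sum_{j\ge0}(j+1)a_j ,
$$
which is the average age of the gradients, counted in samples.

*Exponential momentum* has $a_j=(1-\beta)\beta^j$ and $M=n/(1-\beta)$. Lion without weight decay has $a_0=1-\beta_1$ and $a_j=\beta_1(1-\beta_2)\beta_2^{j-1}$ for $j\ge1$.

## 4 Main results

We first describe the limit (Sections 4.1–4.3), then its loss (Sections 4.4 and 4.5), and then general networks (Section 4.6). Appendix A contains all proofs.

### 4.1 Setting and assumptions

Both assumptions below hold throughout.

**Assumption 4.1 (Momentum weights).** The weights are positive, nonincreasing, and sum to one. The memory is finite, and $a_j\le\sum_{i>j}a_i$ for every $j$.

This covers exponential momentum with $\beta\in[1/2,1)$, Lion with $1/2\le\beta_1\le\beta_2<1$, and convex combinations of such weights.

**Assumption 4.2 (Learning rates).** The rates $\eta_t>0$ are deterministic, $S_T:=\sum_{t<T}\eta_t\to\infty$, and $\sum_t\eta_t^2<\infty$.

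The weight of the $i$-th most recent sample is $w_i=a_{\lceil i/n\rceil-1}/n$. For real $x>0$, put
$$
w(x)=w_{\lceil x\rceil},\qquad W(x)=\sum_{i\ge x}w_i .
$$
Then $\int_0^\infty w(x)\,dx=1$ and $\sum_i iw_i\le M$, so $W(x)\le M/x$.

In the stationary regime, the momentum average of the labels of a class with frequency $q$ has the law of
$$
Z_q=\sum_{i\ge1}w_i\xi_i,\qquad \xi_i\ \text{independent Bernoulli}(q).
$$
This is a Bernoulli convolution with mean $q$. Its distribution function $F_q$ is a homeomorphism of $[0,1]$ (Lemma A.1). Hence $\sum_kF_{\pi_k}^{-1}(u)$ increases continuously and strictly from $0$ to $C$, and the following objects are unique.

**Definition 4.3 (Equal-quantile distribution).** The probability vector $p^*$ and the level $u\in(0,1)$ are defined by
$$
F_{\pi_k}(p_k^*)=u\qquad(k=1,\dots,C).
$$
We write $v=\log(1/u)$ and $\mathcal E(a,\pi)=\mathrm{KL}(\pi\,\|\,p^*)$.

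### 4.2 Limit of the head

**Theorem 4.4 (Limit).** From every initial bias, almost surely,
$$
p_t\to p^*\qquad\text{and}\qquad b_t/S_t\to(1-2u)\mathbf 1 .
$$
In particular, the excess loss converges to $\mathcal E(a,\pi)$.

The limit does not depend on the schedule, so decaying the learning rate cannot remove the error. The next result says that a class is predicted according to the momentum weights at an age proportional to its inverse frequency.

**Proposition 4.5 (Individual classes).** We always have $u\ge1/80$, and thus $v<5$. Moreover,
$$
p_k^*\ge w\Big(\frac v{\pi_k}\Big)\quad\text{for all }k,\qquad\quad
p_k^*\le\frac{6\pi_k}{v}\,W\Big(\frac v{4\pi_k}\Big)\quad\text{if }\pi_k\le\tfrac12 .\tag{1}
$$

**Corollary 4.6 (Balanced classes).** If $\pi$ is uniform, then $p^*=\pi$, and the downward speed of the bias satisfies
$$
2u-1\ge1-4\sqrt{M/C}.
$$
For exponential momentum, also $|2u-1|\le4\sqrt{C/M}$.

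**Connection to Tomihari and Sato (2026).** Exponential momentum suppresses the growth of the bias when $M\gg C$. When $C\gg M$, the growth returns at almost full speed for every choice of weights. Their vision experiments have $M=320$ and $C\le102$, outside the latter regime.

### 4.3 Zipf data

**Theorem 4.7 (The head learns the momentum weights).** Let $\pi_k\propto1/k$, and put $p^*_k=0$ for $k>C$. For every batch size and all momentum weights,
$$
\sum_{k\ge1}|p_k^*-w_k|\le\frac{4\log M}{\log C}+O\big((\log C)^{-1/4}\big),
$$
with an absolute implied constant.

In this limit, the data determine the ranking of the classes and the optimizer determines their probabilities.

**An exactly solvable case.** The error term decays slowly, but the effect already occurs at ordinary sizes. Take $n=1$ and $\beta=1/2$, so that $w_k=2^{-k}$ and $F_q(2^{-k})=(1-q)^k$. Let $\pi_k=1-e^{-v/k}$ for $k<C$ and $\pi_C=\pi_{C-1}$, with $v$ chosen to normalize $\pi$. These frequencies are close to $v/k$. Definition 4.3 gives exactly
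$$
p^*=\big(2^{-1},2^{-2},\dots,2^{-(C-1)},2^{-(C-1)}\big).
$$
For $C=1000$ we have $v\approx0.136$. Training from $b_0=0$ raises the cross-entropy from $6.9$ to about $94$.

### 4.4 Loss of exponential momentum

**Theorem 4.8 (Exponential momentum).** Let $a$ be exponential momentum with memory $M$.

(a) For every $C\ge3$,
$$
\frac{(C-2)\log2}{M}\le\sup_\pi\mathcal E(a,\pi)\le\frac{2000\,C}{M}.
$$

(b) Let $\pi_k\propto k^{-\alpha}$ with $\alpha>0$. There is a constant $\kappa_\alpha$ such that
$$
\mathcal E(a,\pi)\asymp_\alpha
\begin{cases}
(C/M)^\alpha,&\alpha<1,\quad C\ge\kappa_\alpha M,\\
C/(M\log C),&\alpha=1,\quad C\ge M^{\kappa_1},\\
C/M,&\alpha>1,\quad C\ge\kappa_\alpha M.
\end{cases}
$$

**Training can end above its starting loss.** The zero bias has loss $\log C$. For every $\alpha>0$ and fixed $n$ and $\beta$, the limiting loss exceeds this value once $C$ is large.

**The gradient norm does not detect the error.** Along the distributions used for the lower bound in (a), the $\ell_1$ gradient norm $\|p^*-\pi\|_1$ tends to zero.

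### 4.5 Optimal momentum

Exponential momentum needs $M\gtrsim C$ for a bounded worst-case excess loss, and such a memory makes most of the gradient estimate stale. We therefore treat $M$ as a budget and optimize the shape of the weights.

**Theorem 4.9 (Optimal shape).**

(a) Let $C\ge2n$ and $\gamma\in(0,1]$. Let $a=(1-\gamma)a'+\gamma a''$, where $a'$ satisfies Assumption 4.1 and $a''$ is exponential momentum with memory $C$. Then, for every $\pi$,
$$
\mathcal E(a,\pi)\le\log(1/\gamma)+16 .
$$

(b) For every $C\ge4$ there is a single distribution $\pi$ such that, for every batch size and all weights with memory at most $M$,
$$
\mathcal E(a,\pi)\ge\log(C/M)-4\log\log C-7 .
$$

Consequently, for $4n\le M\le C$,
$$
\log\frac CM-4\log\log C-7\ \le\inf_{a:\ \text{memory}\le M}\ \sup_\pi\mathcal E(a,\pi)\ \le\ \log\frac CM+17 .
$$

One additional buffer with weight $M/(2C)$ therefore reduces the worst-case excess loss from order $C/M$ to about $\log(C/M)$. Further buffers can gain only $O(\log\log C)$.

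### 4.6 Networks with bounded logits

We now allow $r_t$ to be any network, trained by any rule that does not use future batches. Let $L_t$ be the cross-entropy of the whole model on the data distribution.

**Theorem 4.10 (General networks).** Suppose that $\|r_t(x)\|_\infty\le R$ for all $t$ and $x$, and that the bias uses exponential momentum with memory $M$. If $K:=\lceil16e^{2R}M\rceil\le C$, then almost surely
$$
\limsup_{t\to\infty}L_t\ge\frac{C\pi_K}{4}-4R-1 .
$$

The hypothesis holds, for example, for normalized features and norm-constrained head weights. For fixed $R$ and $M$, the bound grows with $C$ at the rates of Theorem 4.8(b). With the bias set to zero, the same network has loss at most $\log C+2R$.

## 5 Conclusion

In the softmax bias model, SignSGD with momentum equalizes quantiles. Rare classes are then predicted from the tail of the momentum weights. Exponential forgetting gives a worst-case excess loss linear in $C/M$, while a light second time scale achieves the optimal logarithmic dependence.

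The results concern the limit of training and give no convergence rate. The exact limit and the upper bounds are proved only for the bias model. We have not analyzed weight decay on the bias or the second-moment normalization of Adam.

## References

- A. Benhaim, F. Bach, and F. Kunstner. The cross-entropy gap: Scaling laws for sign descent and gradient descent. arXiv:2612.02334, 2026.
- B. Berger. The fourth moment method. *SIAM Journal on Computing*, 1997.
- J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.
- X. Chen, T. Chen, H. Sun, Z. S. Wu, and M. Hong. Distributed training with heterogeneous data: Bridging median- and mean-based algorithms. *NeurIPS*, 2020.
- X. Chen, C. Liang, D. Huang, et al. Symbolic discovery of optimization algorithms. *NeurIPS*, 2023.
- S. Kar. Why adaptive optimizers underestimate rare tokens. arXiv:2609.37535, 2026.
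- S. P. Karimireddy, Q. Rebjock, S. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.
- F. Kunstner and F. Bach. Scaling laws for gradient descent and sign descent for linear bigram models under Zipf's law. arXiv:2505.19227, 2025.
- F. Kunstner, R. Yadav, A. Milligan, M. Schmidt, and A. Bietti. Heavy-tailed class imbalance and why Adam outperforms gradient descent on language models. *NeurIPS*, 2024.
- J. Li, X. Tang, and D. Zou. The implicit bias of steepest descent with mini-batch stochastic gradient. arXiv:2602.11557, 2026.
- J. Lucas, S. Sun, R. Zemel, and R. Grosse. Aggregated momentum: Stability through passive damping. *ICLR*, 2019.
- M. Pagliardini, P. Ablin, and D. Grangier. The AdEMAMix optimizer: Better, faster, older. *ICLR*, 2025.
- S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
- H. Robbins and S. Monro. A stochastic approximation method. *Annals of Mathematical Statistics*, 1951.
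- T. Sun, Q. Wang, D. Li, and B. Wang. Momentum ensures convergence of SIGNSGD under weaker assumptions. *ICML*, 2023.
- A. Tomihari and I. Sato. Gradient heterogeneity complements Hessian heterogeneity in Transformer optimization. *TMLR*, 2026. arXiv:2502.00213.
- R. Yadav, S. Xie, T. Wang, and Z. Li. Provable benefit of sign descent: A minimal model under heavy-tailed class imbalance. Preprint, 2025.

## A Proof

### A.1 Proof intuition

When the learning rate is small, $m_{t,k}$ is distributed approximately as $p_{t,k}-Z_{\pi_k}$. The bias of class $k$ then has mean velocity $1-2F_{\pi_k}(p_{t,k})$. The softmax ignores common shifts, so the predictions are stationary when all these velocities agree. This gives Definition 4.3.

For a rare class, $Z_{\pi_k}$ is governed by its most recent occurrence. The age of that occurrence exceeds $v/\pi_k$ with probability about $e^{-v}=u$, which suggests $p_k^*\approx w(v/\pi_k)$. Under Zipf's law, $v/\pi_k$ is proportional to $k$, and normalization forces the factor to be close to one.

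### A.2 Technical lemmas

The first lemma is classical. Its second part is Kakeya's argument for subsums.

**Lemma A.1.** For $q\in(0,1)$, the function $F_q$ is continuous on $\mathbb R$ and strictly increasing on $[0,1]$, with $F_q(0)=0$ and $F_q(1)=1$.

*Proof.* Choose $l$ indices whose weights decrease by a factor of at least two from one to the next. Their subset sums are distinct. Conditioning on all other $\xi_i$ shows that any atom has mass at most $\max(q,1-q)^l$. Since $l$ is arbitrary, there are no atoms.

Assumption 4.1 gives $w_i\le\sum_{j>i}w_j$. Starting from $z\in[0,1]$, subtract $w_1,w_2,\dots$ in turn whenever the result is nonnegative. By induction, the remainder after step $i$ is at most $\sum_{j>i}w_j$. Thus $z=\sum_iw_ie_i$ with $e_i\in\{0,1\}$. Every finite prefix of $(e_i)$ has positive probability, so $z$ lies in the support of $Z_q$. ∎

**Lemma A.2.** For $q,\epsilon\in(0,1)$ and $x,y,s>0$, we have $\operatorname{Var}Z_q\le qw_1$ and
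$$
F_q(w(x))\le e^{-qx},\tag{2}
$$
$$
F_q\big(qW(x)/\epsilon\big)\ge(1-\epsilon)(1-q)^x,\tag{3}
$$
$$
1-F_q\big(w(x)+2qW(y)+s\,w(y)\big)\le qx+\tfrac12(qy)^2+e^{-s}.\tag{4}
$$

*Proof.* The variance is $q(1-q)\sum_iw_i^2\le qw_1$. The event $Z_q<w(x)$ requires $\xi_i=0$ for all $i\le\lceil x\rceil$, which gives (2).

With probability at least $(1-q)^x$, all $\xi_i$ with $i<x$ vanish. The remaining sum is independent of this event and has mean $qW(x)$. Markov's inequality gives (3).

Outside an event of probability at most $qx+(qy)^2/2$, there is no success at an index below $x$ and at most one success at an index below $y$. The indices below $y$ then contribute at most $w(x)$. For $X=\sum_{i\ge y}w_i\xi_i$, the inequality $e^z\le1+2z$ on $[0,1]$ gives $\mathbb Ee^{X/w(y)}\le e^{2qW(y)/w(y)}$. Markov's inequality now gives (4). ∎

**Lemma A.3.** We have $u\ge1/80$. If $u>79/80$, then $p_k^*\ge\pi_k-w_1$ for every $k$.

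*Proof.* For $q\le1/2$, put $l=\lceil1/q\rceil$ and
$$
\tilde Z=\sum_i\min(w_i,w_l)\,\xi_i,\qquad\mu(q)=\mathbb E\tilde Z .
$$
Then $q-w_1\le\mu(q)\le q$, and $\mu(q)/q$ is nondecreasing in $q$.

We apply the fourth moment method (Berger, 1997) to $X=\tilde Z-\mu(q)$. Its variance satisfies $\tau^2\ge lq(1-q)w_l^2\ge w_l^2/2$. Therefore $\mathbb EX^4\le3\tau^4+w_l^2\tau^2\le5\tau^4$, and Hölder's inequality gives $\mathbb E|X|\ge\tau/\sqrt5$. Since $X$ is centered, Cauchy–Schwarz gives $\mathbb E|X|/2\le\tau\,\mathbb P(\pm X>0)^{1/2}$ for either sign. Both signs thus have probability at least $1/20$.

We always have $Z_q\ge\tilde Z$. On the other hand, all $\xi_i$ with $i<l$ vanish with probability at least $(1-q)^{1/q}\ge1/4$. On this event, $Z_q$ equals $\sum_{i\ge l}w_i\xi_i$, which is independent of the event and is at most $\tilde Z$. Hence
$$
\tfrac1{80}\le F_q(\mu(q))\le\tfrac{19}{20}.\tag{5}
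$$
Also, $1-Z_{\pi_1}$ has the law of $Z_{1-\pi_1}$, so
$$
F_{1-\pi_1}(1-p_1^*)=1-u.\tag{6}
$$

Suppose that $u<1/80$. By (5), $p_k^*<\mu(\pi_k)\le\pi_k$ whenever $\pi_k\le1/2$. Both vectors sum to one, so $\pi_1>1/2$. Then
$$
1-p_1^*<\sum_{k\ge2}\mu(\pi_k)\le\mu(1-\pi_1).
$$
Now (5) and (6) give $1-u\le19/20$, a contradiction.

Suppose that $u>79/80$. If $\pi_k\le1/2$, then (5) gives $p_k^*>\mu(\pi_k)\ge\pi_k-w_1$. If $\pi_1>1/2$, then (5) and (6) give $1-p_1^*<\mu(1-\pi_1)\le1-\pi_1$. ∎

**Lemma A.4.** If $0<\delta\le10^{-3}$ and $v\ge\delta+3\delta^{4/3}$, then for every $k$,
$$
p_k^*\le w\Big(\frac\delta{\pi_k}\Big)+2\pi_kW\Big(\frac{\delta^{2/3}}{\pi_k}\Big)+2\log\frac1\delta\cdot w\Big(\frac{\delta^{2/3}}{\pi_k}\Big).\tag{7}
$$

*Proof.* Use (4) with $x=\delta/\pi_k$, $y=\delta^{2/3}/\pi_k$, and $s=2\log(1/\delta)$. Its right side is $\delta+\delta^{4/3}/2+\delta^2$. With $v_0=\delta+3\delta^{4/3}\le1.3\delta$, this is at most $v_0-v_0^2/2\le1-e^{-v_0}\le1-u$. ∎

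**Lemma A.5.** Exponential momentum satisfies $M\ge2$, $w_1=1/M$, and
$$
\frac{e^{-2x/M}}M\le w(x)\le\frac{2e^{-x/M}}M,\qquad W(x)\le2e^{-x/M},\tag{8}
$$
$$
1-F_q(z)\le Mq\big(1+\log(1/z)\big)\qquad(0<z\le1).\tag{9}
$$
If $\nu>0$ and $F_q(z)\ge e^{-\nu}\ge1/80$, then
$$
\log(q/z)\le6+\frac{2\nu}{Mq}.\tag{10}
$$
If in addition $z<q/2$, then $Mq\le320$.

*Proof.* We have $Mw(x)=\beta^{\lceil x/n\rceil-1}\ge W(x)$. Together with $\beta\ge1/2$ and $1-\beta\le\log(1/\beta)\le2(1-\beta)$, this gives (8). For (9),
$$
\mathbb P(Z_q>z)\le\mathbb E\min(1,Z_q/z)\le q\sum_i\min(1,w_i/z)\le q\int_0^\infty\min(1,e^{-x/M}/z)\,dx,
$$
and the integral equals $M(1+\log(1/z))$.

Inequality (10) is immediate when $z\ge q/2$. Otherwise, Chebyshev's inequality gives $1/80\le4/(Mq)$, so $Mq\le320<e^6$. By (2) and (8), $z\ge w(\nu/q)\ge e^{-2\nu/(Mq)}/M$, which proves (10). ∎

For the dynamics, let $\mathcal F_t$ be the history through step $t$. Put
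$$
s_t=\operatorname{sign}(m_t),\qquad h_k=2F_{\pi_k}-1,\qquad\langle X_t\rangle_T=S_T^{-1}\sum_{t<T}\eta_tX_t .
$$
We use a standard fact from stochastic approximation.

**(M)** Suppose that the variables $X_t$ are uniformly bounded and $\mathcal F_t$-measurable, and that $\mathbb E[X_t\mid\mathcal F_{t-J}]=0$ for a fixed $J$. Then $\sum_t\eta_tX_t$ converges almost surely.

Indeed, each residue class modulo $J$ gives a martingale that is bounded in $L^2$.

**Lemma A.6.** Suppose that $\|r_t(x)\|_\infty\le R$ for all $t$ and $x$, and put $\lambda=e^{2R}$. For every $\epsilon>0$ there is $J$ such that, for all large $t$ and all $k$,
$$
h_k(p_{t,k}/\lambda)-\epsilon\le\mathbb E[s_{t,k}\mid\mathcal F_{t-J}]\le h_k(\lambda p_{t,k})+\epsilon.\tag{11}
$$
Consequently, almost surely,
$$
\langle h_k(p_{t,k}/\lambda)\rangle_T-o(1)\le-\frac{b_{T,k}}{S_T}\le\langle h_k(\lambda p_{t,k})\rangle_T+o(1).\tag{12}
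$$

*Proof.* We have $p_{t,k}/\lambda\le\hat p_{t,k}\le\lambda p_{t,k}$ and $\|p_{t+1}-p_t\|_\infty\le2\eta_t\to0$. Put $A=\sum_{j\ge J}a_j$ and $Z'=\sum_{j<J}a_jY_{t-j,k}$. For all $t$ beyond a deterministic time,
$$
p_{t-J,k}/\lambda-Z'-3A\le m_{t,k}\le\lambda p_{t-J,k}-Z'+3A .
$$
The variable $Z'$ is independent of $\mathcal F_{t-J}$, and it can be coupled to $Z_{\pi_k}$ with error at most $A$. Thus
$$
h_k(p_{t-J,k}/\lambda-4A)\le\mathbb E[s_{t,k}\mid\mathcal F_{t-J}]\le h_k(\lambda p_{t-J,k}+4A).
$$
The functions $h_k$ are uniformly continuous. Choosing first $J$ and then $t$ large proves (11).

Since $-b_{T,k}/S_T=\langle s_{t,k}\rangle_T+o(1)$, applying (M) to $s_{t,k}-\mathbb E[s_{t,k}\mid\mathcal F_{t-J}]$ gives (12) up to $\epsilon$. Let $\epsilon\to0$ along a sequence. ∎

### A.3 Proof of Theorem 4.4

Here $\lambda=1$. The function $b\mapsto\mathrm{KL}(p^*\,\|\,\sigma(b))$ has gradient $\sigma(b)-p^*$. Its second derivative in a direction $s\in[-1,1]^C$ is the variance of $s$ under $\sigma(b)$, which is at most one. Therefore $\Phi_t=\mathrm{KL}(p^*\,\|\,p_t)$ satisfies
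$$
\Phi_{t+1}\le\Phi_t-\eta_t(p_t-p^*)^\top s_t+\eta_t^2/2,\qquad|\Phi_{t+1}-\Phi_t|\le2\eta_t .
$$
Because $h_k(p^*_k)=2u-1$ for all $k$, every probability vector $p$ satisfies
$$
D(p):=\sum_k(p_k-p_k^*)h_k(p_k)=\sum_k(p_k-p_k^*)\big(h_k(p_k)-h_k(p_k^*)\big).
$$
By Lemma A.1, $D$ is continuous on the closed simplex and positive except at $p^*$.

Fix $\rho>0$. By compactness, there is $d>0$ such that $D(p)\ge d$ whenever $\mathrm{KL}(p^*\,\|\,p)\ge\rho$. Take $J$ from Lemma A.6 with $\epsilon=d/8$, and put
$$
X_t=(p_{t-J}-p^*)^\top\big(s_t-\mathbb E[s_t\mid\mathcal F_{t-J}]\big).
$$
By (11), $(p_t-p^*)^\top s_t\ge D(p_t)+X_t-2\epsilon-o(1)$. Hence, for large $t$,
$$
\Phi_t\ge\rho\quad\Longrightarrow\quad\Phi_{t+1}\le\Phi_t-\eta_td/2-\eta_tX_t .
$$

The series $\sum_t\eta_tX_t$ converges by (M), and $S_T\to\infty$. Since $\Phi_t\ge0$, we must have $\Phi_t<\rho$ infinitely often. If $t'<t$ is the last such time before $t$, then
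$$
\Phi_t\le\rho+2\eta_{t'}+\Big|\sum_{t'<i<t}\eta_iX_i\Big|=\rho+o(1).
$$
Letting $\rho\to0$ along a sequence gives $p_t\to p^*$. The limit of $b_t/S_t$ follows from (12). ∎

### A.4 Proof of Proposition 4.5 and Corollary 4.6

Lemma A.3 gives $u\ge1/80$. The lower bound in (1) is (2) with $x=v/\pi_k$.

For the upper bound, use (3) with $x=v/(4\pi_k)$ and $\epsilon=1-e^{-v/2}$. Since $1-\pi_k\ge e^{-2\pi_k}$, the right side of (3) is at least $e^{-v}=u$. Concavity and $v<5$ give $\epsilon\ge v/6$, which proves (1).

For uniform $\pi$, symmetry gives $p^*=\pi$ and $u=F_{1/C}(1/C)$. The first bound of the corollary is trivial if $M\ge C$. Otherwise, (3) with $x=\sqrt{MC}$ and $\epsilon=M/x$ gives $u\ge1-2\sqrt{M/C}$.

The Berry–Esseen theorem states that a sum of independent centered variables $X_i$ with total variance $\tau^2$ is within $\tau^{-3}\sum_i\mathbb E|X_i|^3$ of the matching Gaussian in Kolmogorov distance. Passing to the limit over partial sums gives $|u-1/2|\le w_1/\tau$, where $\tau^2=\operatorname{Var}Z_{1/C}$. For exponential momentum, $\sum_iw_i^2\ge1/(2M)$, so $\tau^2\ge1/(4CM)$. This proves the second bound. ∎

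### A.5 Proof of Theorem 4.7

Write $\pi_k=1/(kH)$, where $H\ge\log C$. By enlarging the implied constant, we may assume that $H\ge10^3$. Both $p^*$ and $w$ sum to one, so
$$
\|p^*-w\|_1=2\sum_k(w_k-p_k^*)_+=2\sum_k(p_k^*-w_k)_+ .
$$
Jensen's inequality gives $\sum_iw_i\log i\le\log M$.

If $v\le1/H$, then (1) gives $p_k^*\ge w_k$ for all $k\le C$. Therefore $\|p^*-w\|_1=2W(C+1)\le2\log M/\log C$.

If $v>1/H$, put $c=(1+3H^{-1/3})^{-1}$ and $\delta=c/H$. Then $\delta+3\delta^{4/3}\le1/H$, so (7) applies. Put $c'=c\delta^{-1/3}\ge1$. Since $w(ck)\ge w_k$, we obtain
$$
\sum_k(p_k^*-w_k)_+\le\sum_{k\ge1}\big(w(ck)-w_k\big)+\frac2H\sum_{k\ge1}\frac{W(k)}k+2\log\frac1\delta\sum_{k\ge1}w(c'k).
$$
Monotonicity gives $\sum_{k\ge1}w(zk)\le\int_0^\infty w(zx)\,dx=1/z$ for every $z>0$. The first term is therefore at most $3H^{-1/3}$, and the third is $O(H^{-1/3}\log H)$. For the second term,
$$
\sum_{k\ge1}\frac{W(k)}k=\sum_iw_i\sum_{k\le i}\frac1k\le1+\log M .
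$$
Adding the three bounds proves the theorem. ∎

### A.6 Proof of Theorem 4.8

**Upper bound in (a).** Write $\mathcal E=\sum_k\psi_k$, where
$$
\psi_k=\pi_k\log(\pi_k/p_k^*)-\pi_k+p_k^*\le(p_k^*-\pi_k)^2/p_k^* .
$$
Recall that $u\ge1/80$ and $\operatorname{Var}Z_{\pi_k}\le\pi_k/M$.

- If $p_k^*<\pi_k/2$, Lemma A.5 gives $\psi_k\le6\pi_k+10/M\le1930/M$.
- If $\pi_k/2\le p_k^*\le\pi_k$, Chebyshev's inequality gives $(p_k^*-\pi_k)^2\le80\pi_k/M$, so $\psi_k\le160/M$.
- If $p_k^*>\pi_k$ and $u\le79/80$, the same argument gives $\psi_k\le80/M$.

If $u>79/80$, Lemma A.3 shows that the classes with $p_k^*>\pi_k$ together contribute at most
$$
\sum_k(p_k^*-\pi_k)_+=\sum_k(\pi_k-p_k^*)_+\le C/M .
$$
In all cases, $\mathcal E\le2000\,C/M$.

**Lower bound in (a).** Give $C-2$ classes frequency $q$, split the remaining mass equally between classes 1 and 2, and let $q\to0$. Since $p_1^*=p_2^*\le1/2$,
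$$
u\le F_{\pi_1}(1/2)\longrightarrow F_{1/2}(1/2)=1/2 .
$$
The convergence follows from Lemma A.1 and the monotone coupling, under which $\mathbb E|Z_{\pi_1}-Z_{1/2}|=|\pi_1-1/2|$.

Fix $0<c<\log2$, and choose $\epsilon>0$ with $(1-\epsilon)e^{-c}>1/2$. For small $q$, (3) with $x=c/q$ and (8) give
$$
p_k^*\le(2q/\epsilon)\,e^{-c/(Mq)}\qquad(k\ge3).
$$
Each of these classes contributes at least $c/M-o(1)$ to $\sum_k\pi_k\log(\pi_k/p_k^*)$. The first two classes contribute at least $-o(1)$. Letting $c\uparrow\log2$ proves the bound. These estimates also give $\|p^*-\pi\|_1\to0$.

**Reduction of (b) to the level $v$.** By (1) and (8), every class $k\ge2$ satisfies
$$
\pi_k\log\frac{\pi_k}{p_k^*}\ge\frac v{4M}-\pi_k\log\frac{12}v .
$$
Class 1 contributes at least $\pi_1\log\pi_1\ge-1$. Together with (10), this gives
$$
\frac{v(C-1)}{4M}-\log\frac{12}v-1\le\mathcal E\le\frac{2vC}M+6.\tag{13}
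$$

Write $\pi_k=k^{-\alpha}/H$. We show below that
$$
v\asymp_\alpha M^{1-\alpha}/H\quad(\alpha\le1),\qquad v\asymp_\alpha1\quad(\alpha>1).\tag{14}
$$
We have $H\asymp_\alpha C^{1-\alpha}$ for $\alpha<1$ and $H\asymp\log C$ for $\alpha=1$. Thus $vC/M$ has the order claimed in (b). The additive terms in (13) are $O_\alpha(\log(C/M))$, $O(\log\log C)$, and $O_\alpha(1)$ in the three cases. They are absorbed when $\kappa_\alpha$ is large.

**Lower bounds in (14).** Let $N=\#\{k:\pi_k\ge v/M\}$. By (1) and (8), each of these classes has $p_k^*\ge w(M)\ge1/(8M)$. Hence $N\le8M<C$, and
$$
v>M\pi_{N+1}\ge M(9M)^{-\alpha}/H .
$$
This suffices for $\alpha\le1$.

Let $\alpha>1$, and put $A=\alpha/(\alpha-1)$, so that $1\le H\le A$. If $u\le79/80$, then $v\ge1/80$. Otherwise, Lemma A.3 gives
$$
\sum_k(p_k^*-\pi_k)_+=\sum_k(\pi_k-p_k^*)_+\le\Delta:=\sum_k\min(\pi_k,1/M).
$$
Comparison with an integral gives $\Delta\le AM^{1/\alpha-1}$. Consequently,
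$$
\frac N{8M}\le\sum_k\min(p_k^*,1/M)\le2\Delta,
$$
and $N+1\le17AM^{1/\alpha}$. Therefore $v>M\pi_{N+1}\ge(17A)^{-\alpha}/A$.

**Upper bounds in (14).** For $\alpha>1$, use $v<5$. For $\alpha\le1$, put
$$
c=\big(4\Gamma(1+1/\alpha)\big)^\alpha M^{1-\alpha}\ge M^{1-\alpha},\qquad\delta=c/H .
$$
Both $\delta$ and $\sum_{k\le M}\pi_k$ are $O_\alpha((M/C)^{1-\alpha})$ if $\alpha<1$, and $O(\log M/\log C)$ if $\alpha=1$. They can therefore be made arbitrarily small by the choice of $\kappa_\alpha$.

By (8), for every $z>0$,
$$
\sum_{k\ge1}w(zk^\alpha)\le\frac2M\int_0^\infty e^{-zx^\alpha/M}dx=\frac12\Big(\frac cz\Big)^{1/\alpha}.
$$
For $k>M$, the bound $W(x)\le M/x$ gives $W(\delta^{-1/3}ck^\alpha)\le\delta^{1/3}$. If $v\ge2\delta$, summing (7) would give
$$
1\le\frac12+2\sum_{k\le M}\pi_k+2\delta^{1/3}+\delta^{1/(3\alpha)}\log\frac1\delta<1 .
$$
Hence $v<2\delta$, which completes the proof of (14). ∎

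### A.7 Proof of Theorem 4.9

**Part (a).** Let $Z_q''$ and $F_q''$ correspond to $a''$. With the same Bernoulli variables, $Z_q\ge\gamma Z_q''$. Hence $F''_{\pi_k}(p_k^*/\gamma)\ge u\ge1/80$. Inequality (10), applied with memory $C$, gives
$$
\log\frac{\gamma\pi_k}{p_k^*}\le6+\frac{10}{C\pi_k}.
$$
Multiplying by $\pi_k$ and summing proves (a).

**Part (b).** Put
$$
K=\lfloor C/2\rfloor,\qquad\rho=\frac1{\log C},\qquad\delta=\frac\rho{\sum_{k\le K}1/k}\ge\frac1{2\log^2C}.
$$
Let $\pi_k=\delta/k$ for $k\le K$. Give each remaining class frequency $q=(1-\rho)/(C-K)\le2/C$. The ordering of the classes plays no role in this argument. Let $P=\sum_{k>K}p_k^*$.

If $v\le\delta$, then (1) gives $p_k^*\ge w_k$ for $k\le K$, so $P\le W(K+1)\le2M/C$. If $v>\delta$, then (1) gives $p_k^*\le24Mq^2/\delta^2$ for $k>K$. In both cases,
$$
P\le\frac{48M}{C\delta^2}.
$$
Merging the classes into these two groups cannot increase the divergence. Therefore
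$$
\mathcal E\ge(1-\rho)\log\frac1P-\log2\ge\log\frac{C\delta^2}{48M}-1-\log2\ge\log\frac CM-4\log\log C-7 .
$$
The middle inequality uses $\rho\log\big(C\delta^2/(48M)\big)\le1$.

**The minimax bounds.** The lower bound is (b). For the upper bound, apply (a) with $\gamma=M/(2C)$ and with $a'$ equal to exponential momentum of memory $M/2$. The mixture has memory at most $M$, and its excess loss is at most $\log(2C/M)+16$. ∎

### A.8 Proof of Theorem 4.10

Put $\lambda=e^{2R}$, and work on the event that (12) holds and $\Lambda:=\limsup_tL_t$ is finite. Every predicted probability of class $k$ is at most $\lambda p_{t,k}$, so
$$
\sum_k\pi_k\log(1/p_{t,k})\le L_t+2R.\tag{15}
$$
Each $p_{t,k}$ is therefore bounded away from zero, and all differences $b_{t,k}-b_{t,l}$ are bounded. With $d_T=(1+b_{T,1}/S_T)/2$, inequality (12) gives, for every $k$,
$$
\big\langle1-F_{\pi_k}(\lambda p_{t,k})\big\rangle_T-o(1)\le d_T\le\big\langle1-F_{\pi_k}(p_{t,k}/\lambda)\big\rangle_T+o(1).\tag{16}
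$$

At each step, at most $8\lambda M\le K/2$ classes satisfy $\lambda p_{t,k}>1/(8M)$. For every other class $k\le K$, (2) and (8) give
$$
1-F_{\pi_k}(\lambda p_{t,k})\ge1-F_{\pi_k}(w(M))\ge1-e^{-M\pi_K}\ge M\pi_K/2,
$$
where we used $M\pi_K\le M/K\le1$. Averaging the left inequality in (16) over $k\le K$ gives $d_T\ge M\pi_K/4-o(1)$.

Summing the right inequality in (16) over all classes, and using (9) and (15), gives
$$
Cd_T\le M\big\langle1+4R+L_t\big\rangle_T+o(1)\le M(1+4R+\Lambda)+o(1).
$$
Combining the two bounds yields $\Lambda\ge C\pi_K/4-4R-1$. ∎
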